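\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{\Large\bf A Short Convergence Proof for Gossip Algorithms\\ in Convex Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise Equalizing (PE) and Pairwise Bisectioning (PB) let the nodes of a network minimize a sum of strictly convex functions of one variable by interacting two at a time. Lu, Tang, Regier, and Bow proved, by a Lyapunov analysis, that both algorithms converge whenever the links used infinitely often form a connected graph. This paper obtains the same conclusions, under the same assumptions, with no Lyapunov argument and no estimate on the functions. We take a cluster point of the trajectory with as many coordinates as possible at the highest level, and go back to the last gossip between these nodes and the others. For PE, conservation of the sum of derivatives then shows that the set of highest nodes could be enlarged, unless it is already the whole network. A few more lines cover PB.
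\end{abstract}

\section{Introduction}\label{sec:intro}

Let each of $N$ networked nodes hold a strictly convex function $f_i$ of one real variable, and suppose the nodes must agree, by communicating in pairs, on the point
\begin{align}
x^*=\operatornamewithlimits{arg\,min}_x\sum_{i=1}^Nf_i(x).\label{eq:problem}
\end{align}
For this task, Lu, Tang, Regier, and Bow \cite{Lu11} introduced {\em Pairwise Equalizing} (PE), in which two nodes move their estimates to a common value while keeping the sum of their derivatives fixed. Their main theorem states that all the estimates tend to $x^*$ if the links used infinitely often connect the network. They proved the same for {\em Pairwise Bisectioning} (PB), in which the two estimates only move closer.

Results of this type are usually proved in one of two ways. {\em Descent} arguments follow a scalar measure of suboptimality. They include the proof in \cite{Lu11} and the analysis of related dual gradient methods in \cite{Wu17}. They also include the theories of paracontractions \cite{Elsner92} and Bregman projections \cite{Censor96, Bauschke97}, which are relevant because a PE step is a Bregman projection onto a hyperplane $\{x_i=x_j\}$. {\em Hull} arguments instead follow the convex hull of the estimates \cite{Moreau05, Blondel05, Krause09, Lorenz08} or weighted sums of the extreme ones \cite{Hendrickx11}. The closest of these is Moreau's treatment \cite{Moreau05} of nonlinear bidirectional updates with unbounded waiting times.

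When written out in full, such proofs typically go through three stages:
\begin{enumerate}
\renewcommand{\theenumi}{S\arabic{enumi}}\itemsep-\parsep
\item {\em Monotonicity}: Some quantity is shown never to increase. In \cite{Lu11}, this is a sum of Bregman distances, whose change is computed in Lemma~2 for PE and in Lemma~3 for PB.
\item {\em Uniform progress}: Disagreement is shown to force a definite amount of progress. In \cite{Lu11}, this uses a modulus of strict convexity, built in Lemma~4 and paired with an upper bound in Lemma~5. Elsewhere it comes from strong convexity \cite{Wu17}, bounds on the weights \cite{Blondel05, Hendrickx11}, or strictness and continuity conditions on the update maps \cite{Elsner92, Moreau05, Lorenz08}.
\item {\em Propagation}: Connectivity is used to pass from the interacting nodes to the whole network. In \cite{Lu11}, this is an induction showing that a wide gap between the estimates would last forever.
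\end{enumerate}

This paper shows that S1 and S2 can be omitted for PE, and that S3 then fits in a paragraph. The reason is that the sum of derivatives over {\em any} set $S$ of nodes stays constant as long as no member of $S$ gossips with an outsider. Being an equality, this fact can be read {\em backward} in time. If all of $S$ is near the highest limiting level, then the sum over $S$ is nearly maximal. It had the same value just after the last gossip with an outsider, so all of $S$ was near that level then too. The outsider had just been equalized with a member of $S$, so it was there as well. For PB, only this last inference needs an additional argument.

Several ingredients are borrowed. The algorithms, the conservation law, and its use to identify the limit come from \cite{Lu11}, and the connectivity assumption goes back to \cite{Tsitsiklis84}. Enlarging a set of nodes at an interaction across its boundary is standard \cite{Moreau05, Blondel05}, as is reasoning about cuts \cite{Touri10, Hendrickx11}. Moving from a convergent subsequence to the {\em next} relevant iteration is a familiar device for paracontractions \cite{Elsner92}. The step that appears to be new is the use of conserved partial sums to move to the {\em previous} one. The proofs below rely on none of these works, only on the Intermediate Value and Bolzano--Weierstrass Theorems.

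\section{Problem Formulation}\label{sec:probform}

The setting is that of \cite{Lu11}. Let $\mathcal{V}=\{1,\ldots,N\}$, $N\ge2$, be the set of nodes, let $\mathcal{X}\subset\mathbb{R}$ be a nonempty open interval, and let node $i$ hold $f_i:\mathcal{X}\to\mathbb{R}$.

\begin{assumption}\label{asm:f}
Every $f_i$ is continuously differentiable and strictly convex, and attains its minimum at a point $x_i^*\in\mathcal{X}$.
\end{assumption}

Thus each $f_i'$ is continuous, strictly increasing, and zero at $x_i^*$. Put $F=\sum_if_i$ and $I=[\min_ix_i^*,\max_ix_i^*]\subset\mathcal{X}$. The strictly increasing continuous function $F'$ is nonpositive at the left end of $I$ and nonnegative at the right end. Hence it has exactly one zero, which is the solution $x^*$ of \eqref{eq:problem}.

At each iteration $k\ge1$, a pair $u(k)\subset\mathcal{V}$ of distinct nodes gossips. The possibly time-varying topology matters only through this sequence of pairs.

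\begin{assumption}\label{asm:conn}
The pairs that occur infinitely often in $(u(k))_{k=1}^\infty$ are the edges of a connected graph on $\mathcal{V}$.
\end{assumption}

Write $\hat{x}_i(k)$ for the estimate of node $i$ after iteration $k$, and $\mathbf{x}(k)=(\hat{x}_1(k),\ldots,\hat{x}_N(k))$. The conclusions to be established are
\begin{align}
\lim_{k\to\infty}\mathbf{x}(k)=(x^*,\ldots,x^*)\quad\text{and}\quad\lim_{k\to\infty}V(\mathbf{x}(k))=0,\label{eq:goal}
\end{align}
where $V(\mathbf{x})=\sum_i\bigl(f_i(x^*)-f_i(x_i)-f_i'(x_i)(x^*-x_i)\bigr)$ is the Lyapunov function of \cite{Lu11}. Since $V$ is continuous and vanishes at $(x^*,\ldots,x^*)$, the first limit implies the second.

\section{Pairwise Equalizing}\label{sec:PE}

This section defines PE and records the conservation law on which the proof rests.

Both algorithms start from the local minimizers and change only the estimates of the gossiping pair:
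\begin{align}
\hat{x}_i(0)=x_i^*\quad\forall i\in\mathcal{V},\qquad\hat{x}_i(k)=\hat{x}_i(k-1)\quad\forall k\ge1,\;\forall i\notin u(k).\label{eq:idle}
\end{align}
Both are designed to meet the {\em conservation condition}
\begin{align}
\sum_{i\in u(k)}f_i'(\hat{x}_i(k))=\sum_{i\in u(k)}f_i'(\hat{x}_i(k-1)),\quad\forall k\ge1.\label{eq:cons}
\end{align}
Within iteration $k$, we abbreviate $\Delta_i(z)=f_i'(z)-f_i'(\hat{x}_i(k-1))$. We state the algorithms without their message exchanges, which do not affect the trajectory.

\begin{algorithm}[Pairwise Equalizing \cite{Lu11}]\label{alg:PE}
The initial and idle estimates obey \eqref{eq:idle}. At iteration $k$, with $u(k)=\{i,j\}$, set $\hat{x}_i(k)=\hat{x}_j(k)=z$, where $z$ solves $\Delta_i(z)+\Delta_j(z)=0$.\hfill$\blacksquare$
\end{algorithm}

The function $\Delta_i+\Delta_j$ is continuous and strictly increasing. It is nonpositive at the smaller of the two old estimates and nonnegative at the larger. So $z$ exists, is unique, and lies between them. Therefore PE satisfies \eqref{eq:cons}, and its trajectory stays in $I^N$.

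For $S\subset\mathcal{V}$, define
\begin{align*}
G_S(\mathbf{x})=\sum_{i\in S}f_i'(x_i),
\end{align*}
and say that iteration $k$ {\em crosses} $S$ if exactly one node of $u(k)$ belongs to $S$.

\begin{lemma}\label{lem:cut}
Under \eqref{eq:idle} and \eqref{eq:cons}, $G_S(\mathbf{x}(k))=G_S(\mathbf{x}(k-1))$ unless iteration $k$ crosses $S$. In particular, $G_{\mathcal{V}}(\mathbf{x}(k))=0$ for all $k\ge0$.
\end{lemma}

\begin{proof}
If $u(k)\cap S=\emptyset$, no term changes. If $u(k)\subset S$, the two changes cancel by \eqref{eq:cons}. Finally, no iteration crosses $\mathcal{V}$, and $G_{\mathcal{V}}(\mathbf{x}(0))=\sum_if_i'(x_i^*)=0$.
\end{proof}

No further preparation is needed for the main theorem, which is Theorem~1 of \cite{Lu11}:

\begin{theorem}\label{thm:PE}
Under Assumptions~\ref{asm:f} and~\ref{asm:conn}, the trajectory of PE satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
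The argument is given in Appendix~\ref{ssec:PE}.
\end{proof}

The argument uses equalizing only in the limit. It therefore applies unchanged to any trajectory that satisfies \eqref{eq:idle} and \eqref{eq:cons}, stays in a compact subset of $\mathcal{X}^N$, and has the difference between the two freshly updated estimates tending to zero, however slowly. Along such a trajectory, neither $V$ nor the hull of the estimates need be monotone, which confirms that S1 is not being used implicitly.

\section{Pairwise Bisectioning}\label{sec:PB}

PB avoids the exchange of functions by replacing the equation $\Delta_i(z)+\Delta_j(z)=0$ with finitely many bisection rounds and a correction that restores \eqref{eq:cons}.

\begin{algorithm}[Pairwise Bisectioning \cite{Lu11}]\label{alg:PB}
The initial and idle estimates obey \eqref{eq:idle}. At iteration $k$, let $u(k)=\{i,j\}$, with $i$ the initiating node.
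\begin{enumerate}\itemsep-\parsep
\item Let $a$ be the smaller and $b$ the larger of $\hat{x}_i(k-1)$ and $\hat{x}_j(k-1)$. Choose an integer $R\ge1$, which may depend on $k$.
\item Do the following $R$ times: with $m=\frac{a+b}{2}$, set $b\leftarrow m$ if $\Delta_i(m)+\Delta_j(m)\ge0$, and $a\leftarrow m$ otherwise.
\item For $v\in\{i,j\}$, let $c_v=a$ if $\hat{x}_v(k-1)\le a$, and $c_v=b$ if $\hat{x}_v(k-1)\ge b$. If
\begin{align*}
\bigl(\Delta_i(c_i)+\Delta_j(c_j)\bigr)\bigl(\hat{x}_i(k-1)-\tfrac{a+b}{2}\bigr)\ge0,
\end{align*}
set $\hat{x}_j(k)=c_j$ and solve \eqref{eq:cons} for $\hat{x}_i(k)$. Otherwise, set $\hat{x}_i(k)=c_i$ and solve \eqref{eq:cons} for $\hat{x}_j(k)$.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

The next proposition says that a PB step moves the two estimates toward each other, keeps their order, and at least halves their distance. These properties are noted in \cite{Lu11}, and we verify them for completeness.

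\begin{proposition}\label{pro:PB}
Under Assumption~\ref{asm:f}, PB is well-defined, satisfies \eqref{eq:cons}, and stays in $I^N$. Moreover, if $u(k)=\{\ell,h\}$ with $\hat{x}_\ell(k-1)\le\hat{x}_h(k-1)$, then
\begin{gather}
\hat{x}_\ell(k-1)\le\hat{x}_\ell(k)\le\hat{x}_h(k)\le\hat{x}_h(k-1),\label{eq:order}\\
\hat{x}_h(k)-\hat{x}_\ell(k)\le\tfrac12\bigl(\hat{x}_h(k-1)-\hat{x}_\ell(k-1)\bigr).\label{eq:half}
\end{gather}
\end{proposition}

\begin{proof}
If the old estimates are equal, nothing moves. Otherwise, Step~2 ends with a subinterval $[a,b]$ of the initial one, of positive length and at most half as long, such that
\begin{align*}
\Delta_\ell(a)+\Delta_h(a)\le0\le\Delta_\ell(b)+\Delta_h(b).
\end{align*}
Thus $c_\ell=a$ and $c_h=b$. Put $s=\Delta_\ell(a)+\Delta_h(b)$. The second factor in the test of Step~3 is positive if $i=h$ and negative if $i=\ell$. So either $s\ge0$ and node $\ell$ is assigned $a$, or $s\le0$ and node $h$ is assigned $b$. The other node must take the zero of $z\mapsto\Delta_\ell(a)+\Delta_h(z)$ in the first case, and of $z\mapsto\Delta_\ell(z)+\Delta_h(b)$ in the second. In each case the function is continuous, strictly increasing, nonpositive at $a$, and nonnegative at $b$, so it has a unique zero, lying in $[a,b]$. Hence $a\le\hat{x}_\ell(k)\le\hat{x}_h(k)\le b$, and all the claims follow.
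\end{proof}

With these properties in place of equalizing, we obtain Theorem~2 of \cite{Lu11}:

\begin{theorem}\label{thm:PB}
Under Assumptions~\ref{asm:f} and~\ref{asm:conn}, every trajectory of PB satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{ssec:PB}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have proved both convergence theorems of \cite{Lu11} under their original hypotheses, without computing a Lyapunov decrement, building a modulus of convexity, or choosing an $\epsilon$. The conservation law, which there serves to identify the limit, also forces agreement once it is applied to subsets of the nodes. Like the original theorems, the argument concerns one real variable and gives no convergence rate.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:PE}}\label{ssec:PE}

The trajectory lies in $I^N$, so its set $\Omega\subset I^N$ of cluster points is nonempty and compact. Let $M$ be the largest number that occurs as a coordinate of a point of $\Omega$. Since every $f_i'$ is strictly increasing, for all $\mathbf{q}\in\Omega$ and $S\subset\mathcal{V}$,
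\begin{align}
G_S(\mathbf{q})=\sum_{i\in S}f_i'(M)\quad\Longrightarrow\quad q_i=M\quad\forall i\in S.\label{eq:top}
\end{align}
Choose $\mathbf{p}\in\Omega$ for which $S=\{i:p_i=M\}$ has as many elements as possible. Then $S\neq\emptyset$.

Suppose $S\neq\mathcal{V}$. By Assumption~\ref{asm:conn}, infinitely many iterations cross $S$. Take $t_n\to\infty$ with $\mathbf{x}(t_n)\to\mathbf{p}$ and, for large $n$, let $k_n$ be the last iteration in $\{1,\ldots,t_n\}$ that crosses $S$. Then $k_n\to\infty$, and $G_S(\mathbf{x}(k_n))=G_S(\mathbf{x}(t_n))$ by Lemma~\ref{lem:cut}. Pass to a subsequence along which $\mathbf{x}(k_n)\to\mathbf{q}\in\Omega$ and $u(k_n)$ is a fixed pair $\{i,j\}$ with $i\in S$ and $j\notin S$. By continuity, $G_S(\mathbf{q})=G_S(\mathbf{p})$, so \eqref{eq:top} shows that $\mathbf{q}$ equals $M$ on $S$. Nodes $i$ and $j$ are equalized at iteration $k_n$, so
\begin{align}
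q_j=q_i.\label{eq:same}
\end{align}
Thus $\mathbf{q}$ equals $M$ on $S\cup\{j\}$, contrary to the choice of $\mathbf{p}$.

Hence $\mathbf{p}=(M,\ldots,M)$. By Lemma~\ref{lem:cut} and continuity, $G_{\mathcal{V}}$ vanishes on $\Omega$. At $\mathbf{p}$, this says $\sum_if_i'(M)=0$, so $M=x^*$. Now \eqref{eq:top} with $S=\mathcal{V}$ applies to every point of $\Omega$. So $(x^*,\ldots,x^*)$ is the only cluster point of the bounded trajectory, and \eqref{eq:goal} follows.\qed

\subsection{Proof of Theorem~\ref{thm:PB}}\label{ssec:PB}

By Proposition~\ref{pro:PB}, all of Appendix~\ref{ssec:PE} applies to PB except the justification of \eqref{eq:same}. At that point we already know $q_i=M$. Pass to a further subsequence along which $\mathbf{x}(k_n-1)\to\mathbf{r}\in\Omega$ and the labeling $\{i,j\}=\{\ell,h\}$ of Proposition~\ref{pro:PB} is fixed. In the limit, \eqref{eq:order} and the definition of $M$ give
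\begin{align*}
r_\ell\le q_\ell\le q_h\le r_h\le M.
\end{align*}
One of $q_\ell$ and $q_h$ is $q_i=M$, so $q_h=r_h$. The limit of \eqref{eq:cons} then gives $f_\ell'(q_\ell)=f_\ell'(r_\ell)$, so $q_\ell=r_\ell$. The limit of \eqref{eq:half} now reads $0\le q_h-q_\ell\le\frac12(q_h-q_\ell)$. Hence $q_h=q_\ell$, which is \eqref{eq:same}.\qed

\end{document}
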